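# Edge Cuts Govern Primal Representations: The Exact Power of Linear-Complexity Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient graph Transformers replace an $N\times N$ attention matrix of rank $p$ by sums of per-node features. We determine which computations survive this passage from the dual to the primal. Every invariant polynomial of the attention matrix is a combination of homomorphism counts of patterns $F$. Let $\lambda(F)$ be the largest number of edge-disjoint paths between two vertices of $F$. A basis-equivariant network that pools tensors of order $r$ computes the polynomial if and only if all its patterns satisfy $\lambda(F)\le r$, whatever its depth and nonlinearities. Dropping equivariance does not help: for large $N$, the optimal pooled bandwidth for $F$ is $p^{\lambda(F)}$ up to a logarithmic factor. Under the Strong Exponential Time Hypothesis, a family of patterns is computable in time $N\,\mathrm{poly}(p)$ exactly when $\lambda$ and treewidth are bounded, and otherwise time $N^{2-\epsilon}\mathrm{poly}(p)$ is impossible. With full Laplacian encodings, order one equals 1-WL and order two is characterized by cactus counts. Finally, networks on $a$-tuples of nodes with order $r\ge4$ identify all factorized graphs up to size $\Theta(a2^r)$.

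## 1. Introduction

Graph Transformers (GTs) let every node attend to every other node, at a cost quadratic in the number $N$ of nodes. A common remedy applies when the attention scores factor as $K_{ij}=\langle q_i,k_j\rangle$ with $q_i,k_j\in\mathbb R^p$. Then

$$\sum_j K_{ij}v_j=\Big(\sum_j v_jk_j^\top\Big)q_i, \tag{1.1}$$

and $K$ is never formed. He et al. (2025) read the two sides as a dual and a primal representation, and build Primphormer on the latter. They argue that it preserves expressivity by showing that it simulates the 1-dimensional Weisfeiler–Leman test (1-WL).

Pairwise computation can do much more than 1-WL, so the general question remains: *which computations on $K$ have a primal representation?* The trace of $K^t$ needs one pooled $p\times p$ matrix, however large $t$ is. The sum $\sum_{i,j}K_{ij}^t$ needs only one pass over pairs, yet its obvious primal form has $p^t$ entries. Can depth, nonlinearity or another algorithm remove this blow-up? The WL hierarchy gives no guidance, since it ranks the second quantity as the easier one.

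**Our contributions.** We show that edge cuts govern primal representations in the way that vertex cuts govern the WL hierarchy. One parameter, the maximum local edge-connectivity $\lambda$, gives the exact separating and counting power of primal networks, and the optimal bandwidth of arbitrary pooling algorithms. Together with treewidth, it gives a conditional linear-versus-quadratic dichotomy for all algorithms. We also place primal and dual models in one two-parameter hierarchy and characterize each level by homomorphism counts. Up to a constant factor, each additional primal order halves the WL dimension needed to identify all graphs of a given size.

## 2. Methods

**Notations.** Write $[N]=\{1,\dots,N\}$. A *token* $x=(h,z^1,\dots,z^c)$ has scalar features $h\in\mathbb R^d$ and vector channels $z^\alpha\in\mathbb R^p$. An *input* is a list $X$ of $N$ tokens. Inputs being compared have the same $N$ and $p$. The group $O(p)$ acts on all vector channels simultaneously and fixes $h$. For a vertex set $U$ in a multigraph, $\delta U$ is the set of edges leaving $U$. Constants in complexity bounds may depend on the pattern $F$.

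### 2.1. Computations in the dual space

For asymmetric attention, take $c=2$ and $(z_i^1,z_i^2)=(q_i,k_i)$. For a *full Laplacian encoding*, take $c=1$ and $\langle z_i,z_j\rangle=L_{ij}$, where $L=\mathbf D-A$ is the graph Laplacian. This is the encoding in the expressivity proof of He et al. (2025). In both cases, $O(p)$ changes only an arbitrary choice of basis.

A *pattern* $F$ is a finite multigraph, possibly with loops. Each half-edge carries a channel, and each vertex $v$ carries a monomial $m_v$ in $h$. Its *homomorphism count* is

$$\hom(F,X)=\sum_{f:V(F)\to[N]}\ \prod_v m_v(h_{f(v)})\prod_{\{(u,\alpha),(v,\alpha')\}\in E(F)}\langle z^\alpha_{f(u)},z^{\alpha'}_{f(v)}\rangle. \tag{2.1}$$

By the first fundamental theorem of invariant theory (Weyl, 1939), these counts span the polynomials invariant under $O(p)$ and token permutations. A directed multigraph is the pattern with queries at tails, keys at heads and $m_v=1$. Its count is $\sum_f\prod_{(u,v)}K_{f(u)f(v)}$.

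**Definition 2.1.** $\lambda(F)$ is the maximum number of edge-disjoint paths between two distinct vertices of $F$, ignoring directions. It is zero if there is no such path.

### 2.2. Primal-dual networks

**Definition 2.2.** An *$(a,r)$-network*, of arity $a\ge1$ and order $r\ge0$, keeps a state for each tuple $\mathbf i\in[N]^a$:

$$H_0(\mathbf i)=(x_{i_1},\dots,x_{i_a}),\qquad H_{l+1}(\mathbf i)=\Big(H_l(\mathbf i),\ \sum_{j=1}^N\psi_l\big(H_l(\mathbf i[s_l\to j])\big)\Big). \tag{2.2}$$

Here $\mathbf i[s\to j]$ puts $j$ in position, or *register*, $s$. The map $\psi_l$ is any $O(p)$-equivariant function into a finite sum of spaces $(\mathbb R^p)^{\otimes t}$ with $t\le r$. The output is $\sum_{\mathbf i}\rho(H_{\rm last}(\mathbf i))$ for an invariant function $\rho$. We write $X\equiv_{a,r}X'$ if all such networks agree on $X$ and $X'$. A network is *primal* if $a=1$.

Depth and the number of pooled tensors are unrestricted, and the maps need not be continuous. Equation (1.1) has order one for scalar values $v_j$, as in Primphormer's simulation of 1-WL. It has order two when the values are vector channels. Polynomial attention kernels give higher orders. Softmax attention fits in $(2,1)$, and $(a,0)$ is the oblivious $a$-WL refinement of the kernel.

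**Complexity analysis.** A primal layer evaluates $\psi_l$ once per node and pools $O(p^r)$ numbers per tensor. Section 3.3 also charges for evaluating $\psi_l$. It covers non-equivariant models as well, including Primphormer with freely trained weights.

### 2.3. Decompositions

**Definition 2.3.** An *$(a,r)$-decomposition* of $F$ is a tree with a bag $\beta(t)\subseteq V(F)$ of size at most $a$ at each node $t$, such that:

1. The bags containing any vertex $v$ form a nonempty subtree $T_v$.
2. Each tree edge is crossed by at most $r$ edges of $F$. An edge $uv$ *crosses* it if $T_u$ and $T_v$ lie entirely on opposite sides.

For $r=0$ these are the tree decompositions of width less than $a$.

## 3. Theoretical Results

We state the results here and prove them in Appendix A.

### 3.1. Existence of primal representations

**Theorem 3.1** (Separating power). *$X\equiv_{a,r}X'$ if and only if $\hom(F,X)=\hom(F,X')$ for every $F$ with an $(a,r)$-decomposition. Each such count is computed by an $(a,r)$-network using only products and tensor contractions.*

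The counts in one family may determine counts outside it. For primal networks this never happens.

**Theorem 3.2** (Primal representation). *A pattern has a $(1,r)$-decomposition if and only if $\lambda(F)\le r$. Moreover, let $f=\sum_Fc_F\hom(F,\cdot)$ be a finite sum over non-isomorphic patterns with all $c_F\ne0$.*

1. *If every $F$ in the sum has $\lambda(F)\le r$, a primal network of order $r$ computes $f$ for each $N$ and $p$.*
2. *Otherwise, there are inputs $X\equiv_{1,r}X'$ with $f(X)\ne f(X')$.*

At higher arity there is a converse that loses in the order but nothing in the exponent of $N$.

**Theorem 3.3** (Arity). *Let $F$ have treewidth at most $\tau$, where $\tau\ge1$. Suppose that $X\equiv_{a,r}X'$ always implies $\hom(F,X)=\hom(F,X')$. Put $C=(a+1)(r(\tau+1)+2)$. Then $F$ has an $(a,C)$-decomposition, and $\hom(F,X)$ is computable in $O(N^ap^C)$ arithmetic operations.*

For a family of bounded treewidth, decompositions therefore give exactly the least arity at which some bounded order suffices.

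### 3.2. Expressivity on graphs

A *cactus* is a graph in which each edge lies on at most one cycle.

**Corollary 3.4** (Laplacian encodings). *On simple graphs with full Laplacian encodings:*

1. *Primal networks of order one separate exactly the pairs separated by 1-WL.*
2. *Those of order two separate exactly the pairs with different homomorphism counts from some cactus.*
3. *Those of order three separate all non-isomorphic connected graphs.*

The collapse at order three relies on the encoding having rank $N-1$, and it disappears for low-rank factors. A *factorization* of a simple graph is an input with $K=A$. We say that $(a,r)$-networks *identify size $N$* if any two $N$-vertex graphs with $\equiv_{a,r}$-equivalent factorizations are isomorphic.

**Theorem 3.5** (Primal-dual trade-off). *There is an absolute constant $C_0$ such that, for all $a\ge1$ and $r\ge4$, $(a,r)$-networks identify every size $N\le a(2^{r-1}-1)$ and no size $N\ge C_0a2^r$. The counterexamples have $p=O(ar)$.*

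At fixed $r$ this gives the linear growth in arity familiar from Cai et al. (1992). At $a=1$ the required order is $\log_2N+O(1)$.

### 3.3. Optimality among general algorithms

A *pooling algorithm* works in rounds. In each round, every token computes a vector of fixed-length integers from its features, its index, shared randomness and earlier broadcasts. The modular sum of these vectors is then broadcast. The output depends on the broadcasts and the shared randomness. The *bandwidth* is the total length of the broadcasts in bits. No symmetry is assumed.

**Theorem 3.6** (Bandwidth). *Let $F$ be a connected directed multigraph with $\lambda=\lambda(F)\ge1$. Let $q_i,k_i\in\{0,1\}^p$ and $N\ge p^\lambda$. Computing $\hom(F,X)$ with success probability $2/3$ requires bandwidth $\Omega(p^\lambda)$. Bandwidth $O(p^\lambda\log N)$ suffices deterministically.*

The next theorem is our only conditional result. SETH denotes the Strong Exponential Time Hypothesis.

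**Theorem 3.7** (Linear or quadratic). *Let $\mathcal F$ be a family of connected directed multigraphs.*

1. *If $\lambda$ and treewidth are bounded on $\mathcal F$, there is $C$ such that every $F\in\mathcal F$ can be counted in $O(Np^C)$ arithmetic operations.*
2. *Otherwise, assuming SETH, for all $\epsilon>0$ and $C$ some $F\in\mathcal F$ cannot be counted in time $O(N^{2-\epsilon}p^C)$, even for binary features.*

Thus, under SETH, a family with any such subquadratic algorithm already has a linear-time primal one.

## 4. Examples

**Pattern families.** Table 1 shows that dual and primal difficulty differ. Wheels are beyond 3-WL and have unbounded degree, yet they can be counted in linear time. The graphs $K_{2,t}$ have treewidth two, yet under SETH they cannot.

*Table 1. Dual and primal complexity of pattern families.*

| Family | Treewidth | Primal order $\lambda$ | Time $N\,\mathrm{poly}(p)$, under SETH |
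|---|---|---|---|
| Trees | 1 | 1 | yes |
| Cycles | 2 | 2 | yes |
| Wheels | 3 | 3 | yes |
| $K_{2,t}$, $t\ge2$ | 2 | $t$ | no |
| Cubic graphs | unbounded | $\le3$ | no |

**One softmax head.** Let $X'$ consist of all vectors in $\{\pm1\}^p$. Let $X$ contain two copies of each such vector whose coordinates have product $1$. These are the inputs of Lemma A.3 for two vertices joined by $p$ edges, so $X\equiv_{1,p-1}X'$.

Put $\theta=\tanh1$. Softmax attention with queries, keys and values $z_i$ returns $\theta z_i$ on $X'$ and $\frac{\theta+\theta^{p-1}}{1+\theta^p}z_i$ on $X$. These outputs have different norms. One head therefore separates inputs that no primal network of order below $\log_2N$ separates, at any depth.

**Order two is strictly between 1-WL and 3-WL.** This concerns full Laplacian encodings. Triangles are cacti, and cacti have treewidth at most two, so only strictness below 3-WL needs an example.

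The binary self-dual codes $e_8\oplus e_8$ and $d_{16}^+$ have minimum distance four and the same weight enumerator (Pless, 1972). The columns of their generator matrices thus define cospectral simple Cayley graphs on $\mathbb F_2^8$. Cospectral vertex-transitive graphs have equal cactus counts, as one sees by removing end blocks.

For $d_{16}^+$, the columns form eight pairs with a common sum, so two vertices have the same neighborhood. For $e_8\oplus e_8$, the columns lie eight each in two complementary subspaces, and no nonzero translation preserves them. The 3-WL test detects this difference.

## 5. Related Work

**Efficient graph Transformers.** Basis-equivariant models on spectral factors appear in Wang et al. (2024), Huang et al. (2024) and Rigotti et al. (2026). The last two use linear attention or factorized kernels, and Huang et al. place their model between 1-WL and 3-WL. SETH lower bounds for attention are due to Keles et al. (2023) and Alman & Song (2023). Sanford et al. (2023) apply set disjointness to Transformers. These works treat particular architectures or tasks, whereas Theorem 3.2 classifies all invariant polynomials.

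**Homomorphism expressivity.** The case $r=0$ of Theorem 3.1 is a weighted form of the theorem of Dvořák (2010) and Dell et al. (2018). Neuen (2024) proved the corresponding exact counting statement. Zhang et al. (2024) and Gai et al. (2025) developed this approach for subgraph and spectral networks. Roberson (2022) showed that bounded-degree patterns do not determine a graph, and Jiménez et al. (2026) extended this to immersion-closed classes.

Our parity inputs adapt Cai et al. (1992) and Roberson (2022). Hordan et al. (2026) also encode such parities in eigenvector signs. The product argument in A.3 follows Curticapean et al. (2017) and Seppelt (2024). The greedy step in A.6 is a form of Zemlyachenko's degree reduction (Zemlyachenko et al., 1985).

**Counting algorithms.** Treewidth governs homomorphism counting (Dalmau & Jonsson, 2004) and tensor contraction (Markov & Shi, 2008). Bera et al. (2022) give a linear-time dichotomy for sparse hosts. For low-rank hosts, the closest work we know is Komiske et al. (2020). They obtain time linear in $N$ by pooling one moment tensor per pattern vertex, so their order is the maximum degree. We lower it to $\lambda(F)$ and prove that this is optimal. Our $(1,r)$-decompositions are a special form of tree-cut decomposition (Wollan, 2015).

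## 6. Conclusion

An invariant polynomial has a primal representation of order $r$ exactly when, in each of its patterns, any two vertices can be separated by at most $r$ edges. Depth and nonlinearity do not change this criterion, and giving up equivariance does not lower the bandwidth exponent.

The results concern exact computation and pure Transformers without a separate message-passing branch. The identification results allow unrestricted local maps, so they are not efficient isomorphism tests. Two questions remain open: a corresponding classification for approximate computation, and the optimal order in Theorem 3.3 when $a\ge2$.

# Appendix

## A. Proofs of theoretical results

### A.1. Proof details of Theorem 3.1

**From decompositions to networks.** Root the decomposition at a new empty bag. Working downwards, give each vertex a register when it first appears, so that vertices in a common bag have distinct registers.

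For a node $t$, let $I_t$ be the set of vertices all of whose bags lie in the subtree rooted at $t$. Let $S_t=\beta(t)\setminus I_t$. An edge with one end in $I_t$ either has its other end in $I_t\cup S_t$, or crosses the tree edge above $t$.

Given tokens at $S_t$, define a tensor $M_t$ by summing the product of the following over all assignments of tokens to $I_t$:

- the monomials at the vertices of $I_t$;
- the inner products for edges of the first kind;
- one tensor factor for each crossing edge, namely the vector at its end in $I_t$.

Then $M_t$ has order at most $r$.

The set $I_t$ is the disjoint union of $\beta(t)\setminus S_t$ and the sets $I_{t'}$ of the children $t'$. Also $S_{t'}\subseteq\beta(t)$. For fixed tokens at $\beta(t)$, the sum over the children's sets is therefore a contraction of the tensors $M_{t'}$ with features of those tokens. It has the same order as $M_t$. Summing it over the registers of $\beta(t)\setminus S_t$, one layer each, gives $M_t$. At the root we obtain $\hom(F,X)$, and $\rho$ divides it by $N^a$.

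**Reduction to polynomial networks.** Fix a network and two inputs. The states at layer $l$ lie on finitely many compact orbits. By equivariance, $\psi_l$ is continuous on their union. The Stone–Weierstrass theorem and averaging over $O(p)$ approximate it there by equivariant polynomials.

The values of equivariant polynomials at finitely many states form a finite-dimensional linear space, which is closed. Hence some equivariant polynomial agrees with $\psi_l$ at all these states. The same holds for $\rho$, so we may assume that every map is polynomial.

**From polynomial networks to decompositions.** An *open pattern* has $a$ pinned vertices and some ordered *legs*, which are half-edges with a free end. We also allow bare wires with two free ends, representing the identity tensor. Assigning $\mathbf i$ to the pinned vertices and summing over the others gives a tensor.

Call an open pattern *good* if it has a rooted $(a,r)$-decomposition whose root bag is the set of pinned vertices. Here a leg at $v$ counts as crossing every tree edge between $T_v$ and the root. We claim that every component of $H_l$ is a linear combination of good open patterns, with coefficients independent of the input. This is clear for $H_0$.

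The first fundamental theorem says that equivariant polynomial maps between sums of tensor spaces are spanned by contractions of products of their arguments and identity tensors. Each operation preserves goodness:

- A product identifies the pinned vertices and the root bags of its factors. Crossing numbers do not change.
- A contraction joins two legs. The new edge crosses only tree edges that one of the legs crossed. A bare wire either extends a leg or wire, or closes into a factor $p$.
- A sum over register $s$ unpins its vertex. Add a new isolated pinned vertex in its place, and a new root holding the new pinned set. Only legs cross the new tree edge, and there are at most $r$ of them.

This proves the claim. Applying $\rho$ and summing over all registers expresses the output as a combination of counts of patterns with $(a,r)$-decompositions. Equal counts thus give equal outputs. ∎

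### A.2. Three lemmas

**Lemma A.1** (Uncrossing). *The sets in a finite family with $|\delta U|\le r$ can be shrunk to pairwise disjoint sets, keeping this bound and the union.*

*Proof.* We have $|\delta(U\setminus U')|+|\delta(U'\setminus U)|\le|\delta U|+|\delta U'|$. If $U$ and $U'$ meet, one of them can therefore be replaced by its difference with the other. The total size decreases, so the process ends. ∎

Let $B=(V,E)$ be a loopless multigraph without isolated vertices, and let $E(v)$ be the set of edges at $v$. An *$(a,r)$-refuge* assigns a nonempty set $R(S)\subseteq V\setminus S$ to each $S\subseteq V$ with $|S|\le a$, such that:

- $R(S')\subseteq R(S)$ whenever $S\subseteq S'$;
- if $|S|<a$, any two distinct vertices of $R(S)$ are joined by $r+1$ edge-disjoint paths in $B-S$.

**Lemma A.2** (Hidden twist). *Let $g\in\{\pm1\}^E$ act on $\mathbb R^p$ so that each coordinate is either fixed or multiplied by a single $g_e$. Suppose that each vertex $v$ owns multisets of tokens $Y_v^+$ and $Y_v^-$ such that:*

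1. *$gY_v^\eta=Y_v^{\eta'}$, where $\eta'=\eta\prod_{e\in E(v)}g_e$;*
2. *$g$ fixes each token of $Y_v^\pm$ if $g_e=1$ on $E(v)$.*

*Let $X=\bigsqcup_vY_v^+$, and obtain $X_w$ by replacing $Y_w^+$ with $Y_w^-$. If $B$ has an $(a,r)$-refuge, then $X\equiv_{a,r}X_w$ for some $w$.*

*Proof.* We show by induction on $l$ that a tuple $\mathbf i$ with owner set $S$ has the same state in $X$ and in $X_w$, for every $w\in R(S)$. This is clear for $l=0$.

Let $S_0$ be the set of owners of the entries other than $s_l$. Then $|S_0|<a$ and $w\in R(S_0)$. Let $M_v(Z)$ be the part of the sum in (2.2), on input $Z$, contributed by tokens $j$ owned by $v$. Choose $w'\in R(S_0\cup\{v\})\subseteq R(S_0)$. By induction, $M_v(X)=M_v(X_{w'})$.

If $w'\ne w$, take $r+1$ edge-disjoint paths between them in $B-S_0$. Let $g$ flip the edges of any one path. It maps $X_w$ to $X_{w'}$, preserves owners, and fixes the entries of $\mathbf i$ other than $s_l$. Equivariance gives

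$$M_v(X_{w'})=g\,M_v(X_w).$$

An entry of this tensor has at most $r$ indices, so one of the $r+1$ choices of $g$ leaves it unchanged. Hence $M_v(X_{w'})=M_v(X_w)$. Summing over $v$ completes the induction.

With $a$ further layers, the network's output becomes part of every state. Any fixed tuple and any $w\in R(S)$ now prove the lemma. ∎

Let $B(F)$ be $F$ with its loops deleted and then its isolated vertices deleted.

**Lemma A.3.** *If $B(F)$ has an $(a,r)$-refuge, there are inputs $X\equiv_{a,r}X'$ with $\hom(F,X)\ne\hom(F,X')$.*

*Proof.* Write $B(F)=(V,E)$ and take $\mathbb R^p=\mathbb R^E$. Let $Y_v^\eta$ have one token for each $\sigma\in\{0,\pm1\}^E$ with support $E(v)$ and $\prod_{e\in E(v)}\sigma_e=\eta$. All its channels equal $\sigma$ and all its scalars equal $1$. Lemma A.2 gives $X\equiv_{a,r}X_w$.

For exponents $n_e$ supported on $E(v)$,

$$\sum_{\sigma\in Y_v^\eta}\prod_e\sigma_e^{n_e}=2^{\deg v-1}\cdot\begin{cases}1&\text{if all }n_e,\ e\in E(v),\text{ are even},\\ \eta&\text{if all are odd},\\ 0&\text{otherwise.}\end{cases} \tag{A1}$$

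All other moments vanish.

Expand (2.1) by choosing an owner for each pattern vertex and a coordinate for each pattern edge. Every term is a product of moments. It is nonnegative on $X$ and has the same absolute value on $X_w$. It suffices to find one term that is negative on $X_w$.

Send each vertex and edge of $B(F)$ to itself, and send the other vertices anywhere. Send each loop to an edge at its vertex's owner, which changes no parity. Only the factor for the pattern vertex $w$ is negative, and none is zero. ∎

### A.3. Proof details of Theorem 3.2

In a $(1,r)$-decomposition, distinct vertices $u,v$ have disjoint subtrees. The tree edge leaving $T_u$ towards $T_v$ lies in no vertex's subtree. The edges crossing it therefore form a $u$–$v$ cut, so $\lambda(F)\le r$.

Conversely, by Gomory & Hu (1961), there is a tree on $V(F)$ in which deleting any edge $uv$ gives the two sides of a minimum $u$–$v$ cut of $F$. By Menger's theorem, its singleton bags form a $(1,\lambda(F))$-decomposition. Statement 1 now follows from Theorem 3.1.

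For statement 2, let a pattern $F_0$ in the sum have $r+1$ edge-disjoint $u$–$v$ paths. Then $R(S)=\{u,v\}\setminus S$ is a $(1,r)$-refuge. Lemma A.3 gives $X\equiv_{1,r}X'$ with different counts of $F_0$.

For any input $Y$, form $X\otimes Y$ on pairs of tokens by multiplying scalars coordinatewise and tensoring corresponding channels. Counts multiply, so $X\otimes Y\equiv_{1,r}X'\otimes Y$ by Theorem 3.1. If $f$ agreed on all these pairs, then

$$\sum_Fc_F\big(\hom(F,X)-\hom(F,X')\big)\hom(F,Y)=0\quad\text{for all }Y. \tag{A2}$$

This is a nontrivial linear relation, and we show that none exists. Absorb isolated vertices with $m_v=1$ into the coefficients, which become polynomials in the number $n$ of tokens of $Y$. Choose $n$ large and so that some coefficient is nonzero. In dimension at least $cn$, the scalars and the distinct Gram entries are algebraically independent. Among the patterns with nonzero coefficient, take one with the most vertices. A monomial arising from an injective assignment of it occurs in none of the others, contradicting (A2). ∎

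### A.4. Proof details of Theorem 3.3

A *haven of order $m$* in a graph $J$ assigns a component $\Gamma(Z)$ of $J-Z$ to each vertex set with $|Z|<m$, such that $\Gamma(Z')\subseteq\Gamma(Z)$ for $Z\subseteq Z'$. One exists if and only if $J$ has treewidth at least $m-1$ (Seymour & Thomas, 1993).

Let $B=B(F)=(V,E)$ and $W=r(\tau+1)+2$, so that $C=(a+1)W$. Form $J$ from the vertex–edge incidence graph of $B$ by replacing each vertex of $B$ with a clique of $W$ twins.

**Case 1: $J$ has a tree decomposition with bags of size less than $C$.** In each bag, keep the edge-nodes and those vertices of $B$ whose whole clique is present. Every clique of $J$ lies in some bag, so this gives a tree decomposition of the incidence graph. Each bag has at most $a$ vertices and fewer than $C$ edge-nodes.

An edge of $B$ that crosses a tree edge belongs to both adjacent bags. Dropping the edge-nodes thus gives an $(a,C)$-decomposition. The vertices deleted from $F$ can be given their own bags.

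After expanding its inner products, (2.1) is a sum of products with one variable in $[N]$ per vertex and one in $[p]$ per edge. Loops are vertex weights. Variable elimination along the decomposition takes $O(N^ap^C)$ operations.

**Case 2: $J$ has a haven of order $C$.** We construct a refuge, which contradicts the hypothesis by Lemma A.3.

For $S\subseteq V$ and $D\subseteq E$ with $|S|\le a$ and $|D|\le W-2$, delete the cliques of $S$ and the nodes of $D$. The haven's component is not a lone edge-node, since that node could be deleted too. It therefore corresponds to a component $\Gamma(S,D)$ of $B-S-D$. Set

$$R(S)=\bigcap_{|D|\le r}\Gamma(S,D).$$

These sets decrease with $S$, and no $r$ edges separate two vertices of $R(S)$ in $B-S$. It remains to prove that they are nonempty.

Fix $S$ and work in $B-S$. Call $U$ *small* if $|\delta U|\le r$ and $\Gamma(S,\delta U)$ avoids $U$. A subset $U'$ of a small set $U$ is small whenever $|\delta U'|\le r$. Indeed, $2r\le W-2$, and $\Gamma(S,\delta U')$ contains $\Gamma(S,\delta U\cup\delta U')$, which lies outside $U$.

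Suppose that $R(S)$ is empty. The complements of the sets $\Gamma(S,D)$ with $|D|\le r$ are small and cover $V\setminus S$. By Lemma A.1, followed by taking components, $V\setminus S$ is partitioned into connected small sets. Contracting them gives a minor of $F$.

Given at most $\tau+1$ parts, let $D$ be the union of their boundaries, so $|D|\le W-2$. Then $\Gamma(S,D)$ is connected, avoids these parts, and shrinks when parts are added. The component containing it defines a haven of order $\tau+2$ in the minor. This is impossible, since the minor has treewidth at most $\tau$. ∎

### A.5. Proof details of Corollary 3.4

The patterns with $\lambda\le1$ are forests with loops. Those with $\lambda\le2$ are cacti with loops and two-cycles allowed, because two distinct cycles sharing an edge give three edge-disjoint paths between some pair of vertices. Both classes are closed under contracting edges and attaching loops or pendant edges.

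Expand each edge using $L=\mathbf D-A$. A factor $\mathbf D_{ij}=\mathbf 1_{i=j}\sum_tA_{it}$ contracts the edge and attaches a pendant edge. Conversely, expand using $A=\mathbf D-L$. Now $\mathbf D_{ij}=\mathbf 1_{i=j}L_{ii}$ contracts the edge and attaches a loop. Within either class, the counts in $L$ and in $A$ therefore span the same functions.

In $A$, loops give zero and parallel edges may be merged. Theorems 3.1 and 3.2 now give statement 2. They also give statement 1, since tree counts characterize 1-WL (Dvořák, 2010).

For statement 3, take two connected graphs that are equivalent at order three. Cycle counts show that their Laplacian spectra agree. Hence one polynomial $P$ with $P(0)=0$ satisfies $I=P(L)+\mathbf 1\mathbf 1^\top/N$ for both.

In any pattern, replace each non-isolated vertex by a path of identity edges, with one original half-edge at each path vertex. Substituting for $I$ expresses its count through patterns of maximum degree three, which have $\lambda\le3$. All counts in $L$, and hence in $A$, therefore agree. Graphs with equal homomorphism counts are isomorphic (Lovász, 1967). ∎

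### A.6. Proof details of Theorem 3.5

**Upper bound.** Let $M=2^{r-1}-1$ and $N\le aM$. Let $X\equiv_{a,r}X'$ factorize graphs $G$ and $G'$.

A set $S\subseteq V(G)$ colors each vertex $i$ by $(A_{is})_{s\in S}$. Start with $S=\emptyset$. Whenever some vertex has more than $M$ neighbors and more than $M$ non-neighbors in one color class, add it to $S$. The potential $\sum_U\max(|U|-M,0)$, summed over the classes, starts at most at $(a-1)M$ and drops by at least $M$ in each step. We therefore stop with $|S|\le a-1$.

Put $S$ in the first registers. Using the last register, a network can pool all moment tensors of $(q,k)$ of order at most $r$, separately for each color. Let $\rho$ be the indicator of the orbit of the resulting state. Equivalence gives a tuple of $X'$ whose state lies in the same orbit. After an orthogonal change of basis in $X'$, corresponding color classes $U$ and $U'$ satisfy

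$$\sum_{x\in U}P(x)=\sum_{x\in U'}P(x)\quad\text{for all polynomials }P\text{ in }(q,k)\text{ of degree at most }r. \tag{A3}$$

Consider the $2N$ linear forms $\langle q,k_j\rangle$ and $\langle q_j,k\rangle$, where $j$ ranges over the tokens of $X$. Let $\pi(x)$ list their values. Each form $\ell$ is binary on $X$. Applying (A3) to $\ell^2(1-\ell)^2$ shows that it is binary on $X'$. It takes each value equally often on $U$ and $U'$. By the choice of $S$, it takes one of its two values at most $M$ times on each.

Suppose that the multisets $\pi(U)$ and $\pi(U')$ differ. Their difference is a signed measure of total mass zero, so some coordinate is nonconstant on its support. Restrict to that coordinate's rare value. This leaves a nonempty support with at most $2M<2^r$ points.

While two points remain, choose a nonconstant coordinate and keep the smaller side. After at most $r-1$ such steps, one point remains. The product of the at most $r$ corresponding factors $\ell$ or $1-\ell$ violates (A3).

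So there is a bijection $i\mapsto i'$ preserving $\pi$. Equality of second moments shows that the keys of $X$ and of $X'$ span the same space. Hence

$$\langle q'_{i'},k'_{j'}\rangle=\langle q_i,k'_{j'}\rangle=\langle q_i,k_j\rangle,$$

and the bijection is an isomorphism.

**Lower bound.** There is $c_0>0$ such that, for all large even $n$, some 3-edge-connected cubic graph $B_0$ on $n$ vertices has $|\delta U|\ge c_0|U|$ whenever $|U|\le n/2$ (Wormald, 1981; Bollobás, 1988). Choose $n=O(a)$ with $n>a+9a/c_0$.

For $|S|\le a$, call a nonempty set $U\subseteq V(B_0)\setminus S$ *weak* if $|U|\le n/2$ and at most two edges leave it in $B_0-S$. Let $R(S)$ consist of the vertices outside $S$ that lie in no weak set. It decreases with $S$. Any two of its vertices are joined by three edge-disjoint paths in $B_0-S$, since the smaller side of a cut with at most two edges is weak.

Let $e(U,S)$ count the edges between $U$ and $S$. By 3-edge-connectivity, a weak set has $e(U,S)\ge1$, so

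$$c_0|U|\le e(U,S)+2\le3e(U,S).$$

At most $3a$ edges meet $S$. By Lemma A.1, the weak sets therefore cover at most $9a/c_0$ vertices, and $R(S)\ne\emptyset$. Replace each edge by $m=\lceil(r+1)/3\rceil$ parallel edges. Then $R$ is an $(a,r)$-refuge in the resulting multigraph $B=(V,E)$.

We now build graphs. For each $\sigma\in Y_v^\eta$ from Lemma A.3, put $y=(\sigma,|\sigma|)\in\mathbb R^E\oplus\mathbb R^E$, and take a token with $q=(y,0)$ and $k=(0,y)$. For each edge $e$ and sign $\zeta$, put $y=\frac12(\zeta\mathbf 1_e,\mathbf 1_e)$, and take a token with $q=(0,y)$ and $k=(y,0)$. Add these two edge tokens to both multisets of one endpoint of $e$.

The kernel is the adjacency matrix of the bipartite graph joining $\sigma$ to $(e,\zeta)$ when $\sigma_e=\zeta$. It has $n(2^{3m-1}+3m)\le n2^{r+3}$ vertices, and $p=4|E|=O(ar)$. Zero tokens pad it to any larger size. With signs acting on the first half of $y$, Lemma A.2 gives $X\equiv_{a,r}X_w$.

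Let $F$ be the subdivision of $B$, directed towards the new vertices. Expand its count as in Lemma A.3, treating each pair of edge tokens as a separate class. All terms are nonnegative on $X$ and have the same absolute value on $X_w$. The term that sends every vertex to its own class, and every edge to its own signed coordinate, is negative on $X_w$. The two graphs have different counts of $F$, so they are not isomorphic. ∎

### A.7. Proof details of Theorems 3.6 and 3.7

Both lower bounds use the same two reductions. Let $F=(V,E)$ be a directed multigraph without isolated vertices.

**Lemma A.4.** *Let $\Omega_v$ be finite sets, and let $y_e(x)\in\{0,1\}^b$ for each $x\in\Omega_v$ and each edge $e$ at $v$. Then*

$$Z=\sum_{x\in\prod_v\Omega_v}\ \prod_{e=(u,v)}\langle y_e(x_u),y_e(x_v)\rangle$$

*is a fixed linear combination of $2^{|E|}$ counts $\hom(F,\cdot)$ on binary inputs with $\sum_v|\Omega_v|$ tokens and $p=|E|b$. Each token depends on only one element of one $\Omega_v$.*

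*Proof.* For $T\subseteq E$, define $X_T$ with one token for each $x\in\Omega_v$ and one block of $b$ coordinates per edge. Block $e$ of the query is $y_e(x)$ if $e\in T$ has tail $v$, and is zero otherwise. Define keys likewise, using heads.

Expand $\hom(F,X_T)$ by choosing a set $\Omega_v$ for each vertex and a block for each edge. Only incidence-preserving pairs of maps $V\to V$ and $E\to T$ contribute. Inclusion–exclusion over $T$ retains those that are onto $E$. These are the automorphisms of $F$, acting on vertices and edges, and each contributes $Z$:

$$\sum_{T\subseteq E}(-1)^{|E\setminus T|}\hom(F,X_T)=|\mathrm{Aut}(F)|\,Z.\qquad∎$$

**Lemma A.5.** *Let $F$ have $\lambda$ edge-disjoint $u$–$v$ paths. Given at most $n$ tuples $\xi_i\in[b]^\lambda$ and at most $n$ tuples $\gamma_j\in(\{0,1\}^b)^\lambda$, the sum*

$$\sum_{i,j}\prod_{t=1}^\lambda\gamma_j^t(\xi_i^t) \tag{A4}$$

*has the form $Z$ with all $|\Omega_w|\le n$. The data at $v$ depend only on $\gamma$, and the other data only on $\xi$.*

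*Proof.* Take the paths to be simple. Let $\Omega_u$ index the $\xi_i$ and $\Omega_v$ index the $\gamma_j$. For any other vertex $w$, let $\Omega_w$ consist of the *distinct* restrictions of the $\xi_i$ to the paths through $w$. There are at most $n$ of these, however many paths meet $w$.

On an edge of path $t$, use $\gamma_j^t$ at $v$, and use the unit vector indexed by $\xi^t$ at other vertices. On edges outside the paths, use one fixed unit vector. For each $i$, the path edges force a unique choice at every intermediate vertex. The final edges contribute the product in (A4). ∎

**Proof of Theorem 3.6.** For the upper bound, the network of Theorem 3.2 pools $O(p^\lambda)$ integers. Each is at most $N^{|V|}p^{|E|}$, and $p\le N$.

For the lower bound, we may assume that $p$ is large. Put $b=\lfloor p/|E|\rfloor$, and fix a universe in $[b]^\lambda$ of size $n=\min(b^\lambda,\lfloor N/|V|\rfloor)=\Omega(p^\lambda)$. Alice encodes a subset of it by the $\xi_i$. Bob encodes another by tuples of unit vectors $\gamma_j$. Then (A4) is the size of their intersection.

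By the two lemmas, each player can build their own tokens, padding with zeros. They simulate a pooling algorithm by exchanging partial sums, using twice its bandwidth. A constant number of runs, including repetitions to reduce the error, decides set disjointness. This requires $\Omega(n)$ bits (Kalyanasundaram & Schnitger, 1992). ∎

**Proof of Theorem 3.7.** Statement 1 follows from Theorem 3.2 and from Theorem 3.3 with $a=1$. For statement 2, suppose that every $F\in\mathcal F$ can be counted in time $O(N^{2-\epsilon}p^C)$. We may assume that $\epsilon<1$ and $C\ge1$.

*Unbounded $\lambda$.* Under SETH there is a constant $c_1$ such that detecting an orthogonal pair between two lists of $n$ vectors in $\{0,1\}^{c_1\log_2n}$ is impossible in time $O(n^{2-\epsilon/2})$ (Williams, 2005). Choose $F\in\mathcal F$ with $\lambda=\lambda(F)\ge2Cc_1/\epsilon$.

Split the coordinates into $\lambda$ blocks, each with at most $b=O(n^{c_1/\lambda})$ possible values. Let $\xi_i^t$ be block $t$ of the $i$-th vector in the first list. Let $\gamma_j^t$ indicate the values orthogonal to block $t$ of the $j$-th vector in the second list. Then (A4) counts orthogonal pairs. The lemmas compute it in time $O(n^{2-\epsilon+Cc_1/\lambda})=O(n^{2-\epsilon/2})$, a contradiction.

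*Unbounded treewidth.* For every $m$, some $F\in\mathcal F$ has an $m\times m$ grid minor (Robertson & Seymour, 1986). Let $G$ be an $n$-vertex graph. For a vertex $v$ in branch set $(s,t)$, let $\Omega_v$ consist of the pairs $(x,y)\in V(G)^2$ that are equal if $s=t$ and adjacent if $s\ne t$. The other sets $\Omega_v$ are singletons.

Using unit vectors of dimension $b=n^2$, let the edges of $F$ enforce equality of:

- the pairs, within each branch set;
- the first entries, between consecutive branch sets in a row;
- the second entries, between consecutive branch sets in a column.

The remaining edges have weight one. Then $Z$ counts the ordered $m$-cliques of $G$, and Lemma A.4 computes it in time $O(n^{4+2C})$. Thus $m$-Clique has an exponent independent of $m$. This contradicts the Exponential Time Hypothesis (Chen et al., 2006), which SETH implies (Impagliazzo et al., 2001). ∎
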